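\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tail}{tail}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gt}{\theta_{\mathrm{gt}}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\cost}{\mathcal{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Learning Loss Weights in High-Dimensional\\ Multi-Domain Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When regression data come from several domains, the best loss weights are the inverse
noise variances, which are usually unknown. Salmani, Worah, Razaviyayn and Mirrokni showed
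that learned weights match the mean squared error of the optimal ones in the limit where
the sample size grows and everything else is fixed. This leaves open whether the same is
possible when the dimension $d$ is comparable to the sample size. This work answers the
question for Gaussian covariates. Let $\gamma$ be the smallest difference, in absolute
value, between $d$ and the sample size of a nonempty union of domains. For $K$ domains and
$\gamma\gtrsim K$, we learn weights whose error is at most $1+O(K^2/\gamma)$ times that of
the optimal weights if the domain covariances are well conditioned, and $1+O(K/\gamma)$
times if they are proportional. The variances are unrestricted, the noise needs only a
second moment, and every domain may have far fewer than $d$ samples. For isotropic Gaussian
data and bounded $K$, we also determine the minimax cost of unknown variances up to
constants. It vanishes if and only if the size of every proper union of domains moves
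away from $d$.
\end{abstract}

\section{Introduction}

Training sets are often assembled from sources of very different quality, and the loss of
each source should be weighted accordingly. In linear regression the right weights are the
inverse noise variances, which give generalized least squares (GLS) \citep{aitken}. The
main theorem of \citet[Theorems 3.3 and A.4]{salmani} says that these weights can be
learned at no asymptotic cost: the mean squared error of their One-shot FGLS estimator,
divided by that of GLS, tends to one. The theorem gives no rate. It fixes the dimension,
the number of domains and the variances. It also assumes bounded data, a bounded
hypothesis class, and an a priori bound on the ratio under study.

Large models are far from this limit. Once the dimension is comparable to the sample size,
two difficulties appear:
\begin{enumerate}
\item \textbf{Small domains.} A domain with fewer samples than parameters can be
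interpolated, so it has no residuals of its own.
\item \textbf{Clean domains.} The noise of a domain may be much smaller than the error of
the best possible fit. Its samples then have leverage close to one, and its held-out loss
mostly measures the error of the fit.
\end{enumerate}

We show that both difficulties can be overcome for Gaussian covariates, and we identify
the sample sizes at which they cannot. Specifically:
\begin{itemize}
\item We introduce Tempered FGLS and bound its error ratio in finite samples. The bound is
uniform over the true parameter, the variances and the noise distribution. For three
domains with $0.4d$ samples each, for example, the ratio is $1+O(1/d)$.
\item We prove a lower bound for every choice of sample sizes and dimension. For a bounded
number of domains, this gives the minimax rate and a necessary and sufficient condition
for the ratio to tend to one.
\item We show that for proportional covariances the linear dependence of our bound on the
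number of domains cannot be improved.
\end{itemize}

In short, the cost of learning the weights is governed by how close some union of domains
comes to having exactly $d$ samples. Two differences from \citet{salmani} should be kept
in mind. Our covariates are Gaussian, as in their regression experiments, whereas their
theorem concerns bounded covariates. Our estimator is also a different one, and it is not
a single-pass method.

\paragraph{Related Work.}
Estimated weights are well understood in fixed dimension. \citet{fuller} and \citet{cline}
treat grouped variances, and \citet{carroll} and \citet{robinson} obtain asymptotic
efficiency under nonparametric heteroskedasticity. The closest finite-sample results we
know are the exact two-group moments of \citet{taylor} and the covariance bounds relative
to GLS of \citet{kurata}. These assume Gaussian noise and estimate each variance within
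its own group, which for generic covariates requires more than $d$ samples per group.

In growing dimension, \citet{compton} obtain nearly optimal rates for heteroskedastic
regression without group labels. Their benchmark is the number of low-noise samples, and
their bounds hold up to logarithmic factors. \citet{ignatiadis} learn asymptotically
optimal ridge penalties for a fixed number of groups of \emph{features} in a proportional
limit. We know of no earlier result that attains the GLS risk with leading constant one,
uniformly over the variances, when the domains are smaller than the dimension.

Our method combines several existing ideas. The restricted likelihood is due to
\citet{patterson}, and \citet{chung} multiply a likelihood by powers of the variances to
keep the estimates away from zero. The analysis of tempered posteriors through Stein's
identity comes from \citet{leung} and \citet{dt}; see also \citet{mvz}. \citet{dgp}
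integrate by parts in the parameter of such a posterior. The fixed-point equation that we
use, and its derivation by Gaussian integration by parts, are standard in random matrix
theory \citep{pastur}. Leaving out a row or a column of the design follows
\citet{elkaroui}.

\section{Problem Setup}

This section describes the model, the benchmark, and the quantity that determines the rate.

\paragraph{Multi-domain Linear Model}
There are $K\ge2$ domains. Domain $i$ has $n_i\ge1$ samples, with
\[
y_i=X_i\gt+\varepsilon_i,\qquad X_i\in\R^{n_i\times d},\qquad \gt\in\R^d .
\]
All rows are independent, and those of $X_i$ have law $\mathcal N(0,\Sigma_i)$ with
$\Sigma_i\succ0$ unknown. We stack the blocks into $X,y,\varepsilon$, put $N=\sum_in_i$,
and assume $r=N-d\ge2$, without which the GLS risk is not finite. The noise is independent
of $X$ and satisfies
\[
\sigma_i^2=\E\|\varepsilon_i\|^2/n_i\in(0,\infty).
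\]
Its coordinates need not be independent, symmetric or centered.

\paragraph{Domain-weighted Least Squares}
For $u\in(0,\infty)^K$, let $\Omega_u=\diag(u_1I_{n_1},\dots,u_KI_{n_K})$. Giving weight
$1/u_i$ to each sample of domain $i$ yields
\[
\hat\theta_u=G_uX^\top\Omega_u^{-1}y,\qquad G_u=(X^\top\Omega_u^{-1}X)^{-1}.
\]
Write $\risk(u)=\E\tr G_u$. The benchmark is the GLS estimator $\hat\theta_{\sigma^2}$.
Its mean squared error is $\risk(\sigma^2)$ for all the noise distributions above (see the
start of Appendix~\ref{app:upper}).

\paragraph{Distance to Interpolation}
For $A\subseteq[K]$, let $n_A=\sum_{i\in A}n_i$, and define
\[
g=\min_{\emptyset\ne A\subsetneq[K]}|n_A-d|,\qquad \gamma=\min\{g,r\}.
\]
If every $n_i$ exceeds $d$, then $\gamma=\min_in_i-d$. However, $\gamma$ can also be of
order $d$ when every $n_i$ is a small fraction of $d$.

\section{Weights for High-Dimensional Regression}

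We first explain why the existing argument stops applying in high dimension, and then give
an estimator that works there.

\subsection{Understanding the Held-out Loss}

One-shot FGLS weights a domain by the inverse of its held-out loss. For centered noise,
this loss at $\theta$ estimates $\sigma_i^2+(\theta-\gt)^\top\Sigma_i(\theta-\gt)$, so the
second term has to be negligible. Accordingly, the contraction condition in
\citet[Lemma A.3]{salmani} forces $\|\Sigma_i\|\,\risk(\sigma^2)<\sigma_i^2/4$ for every
$i$. With isotropic covariates, $\risk(\sigma^2)\ge\min_i\sigma_i^2\cdot d/(r-1)$. The
condition therefore fails for every choice of variances once $N\le5d$.

\subsection{Tempered FGLS}

We use the joint distribution of all residuals. Let $Z\in\R^{N\times r}$ be an orthonormal
basis of $\ker X^\top$, and set
\[
V_u=Z^\top\Omega_uZ,\qquad
R_u=ZV_u^{-1}Z^\top=\Omega_u^{-1}-\Omega_u^{-1}XG_uX^\top\Omega_u^{-1}.
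\]
Then $y^\top R_uy=\min_\theta\sum_i\|y_i-X_i\theta\|^2/u_i$. We draw the variances from
the density
\begin{equation}\label{eq:rho}
\rho(u)\ \propto\ \Bigl(\prod_{i}u_i\Bigr)(\det V_u)^{-1/4}\exp\bigl(-y^\top R_uy/4\bigr)
\end{equation}
on $(0,\infty)^K$. Apart from the first factor, this is the square root of the Gaussian
restricted likelihood. Algorithm~\ref{alg} gives the full procedure, which we call
\textbf{Tempered FGLS}. When every domain has more than $2d$ samples, it uses the
classical within-domain estimates.

\begin{theorem}[Informal]\label{thm:upper}
Suppose that the $\Sigma_i$ have bounded condition numbers and $\gamma\gtrsim K$. Then the
mean squared error of Algorithm~\ref{alg} is at most $1+O(K^2/\gamma)$ times that of GLS,
uniformly over $d$, $\gt$, the variances and the noise distribution. If the $\Sigma_i$ are
proportional, no bound on their condition numbers is needed, and the factor is
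$1+O(K/\gamma)$ for every quadratic loss.
\end{theorem}

\begin{algorithm}[ht]
\caption{Tempered FGLS}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $(X_i,y_i)$ for $i\in[K]$
\IF{some $\theta$ fits exactly a union of domains with more than $d$ samples}
\RETURN $\theta$
\ELSIF{$d<\gamma$}
\STATE $u_i\gets\min_\theta\|y_i-X_i\theta\|^2/(n_i-d)$ for $i\in[K]$
\ELSE
\STATE Discard the domains with $n_i\le8$
\STATE Draw $u$ from \eqref{eq:rho}, computed on the remaining domains
\ENDIF
\RETURN $\hat\theta_u$
\end{algorithmic}
\end{algorithm}

The algorithm has no tuning parameters. By Jensen's inequality, averaging $\hat\theta_u$
over $\rho$ gives a nonrandomized estimator with the same guarantee.

The proof does not require $u_i/\sigma_i^2$ to be close to one. It shows that the weighted
residual vector $R_uy$ has squared error $O(K)$ in a suitable norm, for every design. It
then converts this in-sample bound into a bound on $\hat\theta_u$ by following how $\rho$
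changes when one observation is added. The formal statement is
Theorem~\ref{thm:upper-formal}.

\section{Limits for Learned Weights}

To see whether the distance to interpolation is the right quantity, take $\Sigma_i=I$ and
$\varepsilon\sim\mathcal N(0,\Omega_{\sigma^2})$. Define the cost of unknown variances by
\[
\cost=\inf_{\hat\theta}\ \sup_{\gt\in\R^d,\ \sigma^2\in(0,\infty)^K}\
\frac{\E\|\hat\theta-\gt\|^2}{\risk(\sigma^2)}-1 ,
\]
where the infimum is over all estimators.

\begin{theorem}[Informal]\label{thm:lower}
For bounded $K$ and all $n_1,\dots,n_K,d$,
\[
\min\{1,\cost\}\ \asymp\ \frac1{g+1}+\frac r{g+r^2}.
\]
In particular, the error ratio can tend to one uniformly if and only if $g\to\infty$. For
growing $K$, there are sample sizes with $\cost\asymp K/\gamma$.
\end{theorem}

For example, if one domain has exactly $d$ samples, every estimator loses a constant
factor, however large the other domains are. The second term matters only when $r$ is much
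smaller than $g$. In that range ordinary least squares attains the rate for
$r\le\sqrt g$, and Tempered FGLS attains it for larger $r$. The formal statement is
Theorem~\ref{thm:lower-formal}.

\section{Future Work}

We use Gaussian covariates both for rotation invariance and for the random matrix
estimates, and other designs will need new arguments. We do not know whether $K^2$ can be
replaced by $K$ for nonproportional covariances. Sampling from \eqref{eq:rho} is a
$K$-dimensional problem whose complexity we have not analyzed. A streaming method with the
same guarantee would be closer to training practice.

\section{Conclusion}

For Gaussian covariates, learned loss weights can match GLS even when no domain can be
fitted on its own, the variances differ arbitrarily, and the noise has only a second
moment. For a bounded number of isotropic domains, the only obstruction is a proper union
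of domains at the interpolation threshold, and our upper and lower bounds agree up to
constants.

\appendix
\section{Proofs}

\subsection{Proofs of Theorem \ref{thm:upper}}\label{app:upper}

Let $\kappa$ bound the condition numbers of the $\Sigma_i$. Positive constants $c,C$
depend only on $\kappa$ and may change from line to line. For matrices, $\|\cdot\|$ is the
operator norm. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. For $A\succeq0$,
$\tail_\ell A$ is the sum of all but its $\ell$ largest eigenvalues. The matrix $G_u$
increases with $u$, the matrix $R_u$ decreases, and
\[
R_u\Omega_uR_u=R_u\preceq\Omega_u^{-1},\qquad y-X\hat\theta_u=\Omega_uR_uy,\qquad
\det V_u=\frac{\det\Omega_u}{\det G_u\,\det X^\top X}.
\]

We use two invariances. First, multiplying $(X_i,y_i)$ by a scalar does not change the law
of the output, so we assume $I\preceq\Sigma_i\preceq\kappa I$. Second, multiplying
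$(X_i,\varepsilon_i)$ on the left by an orthogonal matrix changes neither
$\hat\theta_u$, $G_u$, $\rho$, nor the law of $X$. Given $\varepsilon$, the law of any
quantity invariant under these rotations thus depends only on
$v_i=\|\varepsilon_i\|^2/n_i$, $i\in[K]$. We may therefore take
\[
\varepsilon=\Omega_v^{1/2}\eta,\qquad
\eta_i\text{ independent and uniform on the spheres of radius }\sqrt{n_i}.
\]
Since $\E\eta\eta^\top=I$ and $\E v=\sigma^2$, this also shows that the error of GLS has
second moment matrix $\E G_{\sigma^2}$.

In the lemmas, $v\in(0,\infty)^K$ is fixed and the noise has this form. Up to
Lemma~\ref{lem:near}, $u$ is drawn from \eqref{eq:rho} \emph{conditioned on a compact box}
in $(0,\infty)^K$ with $v$ in its interior. We still write $\rho$ for this density, and no
constant depends on the box. Define
\[
B=\Omega_v^{1/2}R_u\Omega_v^{1/2},\qquad Q=\Omega_v^{1/2}R_v\Omega_v^{1/2},\qquad
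D=B-Q,\qquad\zeta=D\eta .
\]
Here $Q$ is an orthogonal projector of rank $r$ with the same range as $B$. Let $\Pi$ be
the block-diagonal projector with blocks $\eta_i\eta_i^\top/n_i$, and put
\[
\eta^\circ=(\eta_i/n_i)_{i\in[K]},\qquad\bar\zeta=\E[\zeta\mid X,\eta],\qquad
\chi=\eta^\circ-\tfrac12(I-\Pi)(\zeta-\bar\zeta).
\]
Finally, let $H$ be the convex function equal to $t^2$ for $|t|\le1$ and to $2|t|-1$
otherwise.

We begin with the in-sample bound, which holds for every design.

\begin{lemma}\label{lem:stein}
Fix $X$ of rank $d$. Let $f(u)>0$ be smooth with $(v-u)\cdot\nabla f\ge-f$, and write
$\E_f[\,\cdot\,]=\E[f(u)\,\cdot\,]/\E f(u)$. Let $M=M(u)$ be a bounded measurable
$N\times N$ matrix.
\begin{enumerate}
\item[(a)] $\E_f[\eta^\top M\eta-\tr M]=\E_f[\chi^\top M\eta-\tr(\Pi M)]$.
\item[(b)] $\E_f[\|\zeta\|^2+\|\chi\|^2+\tr H(D)]\le CK$.
\item[(c)] If $0\preceq M\preceq I$ and $\tr M\le\gamma$, then
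$\E_f(\eta^\top M\eta-8\gamma)_+\le CK$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z$ uniform on the sphere of radius $\sqrt n$ in $\R^n$ and a smooth field $F$, the
divergence theorem gives $\E\tr((I-zz^\top/n)\nabla F)=(1-1/n)\,\E z^\top F$. Apply this
in each block to $F=\phi(\eta)M\eta$, with $M$ fixed. Summing over the blocks,
\begin{equation}\label{eq:sphere}
\E[\phi\,(\eta^\top M\eta-\tr M)]
=\E\bigl[(\phi\,\eta^\circ+(I-\Pi)\nabla\phi)^\top M\eta-\phi\tr(\Pi M)\bigr].
\end{equation}
Since $y^\top R_uy=\eta^\top B\eta$, we have
$\nabla_\eta\log\rho=-\frac12(\zeta-\bar\zeta)$. Taking $\phi=f(u)\rho(u)$ and integrating
over $u$ proves (a).

For (b), write $\partial=(v-u)\cdot\nabla_u$. Then $\partial\log\det V_u=\tr D$ and
$\partial B=B-B^2=-D-D^2$. Hence $\partial\log\rho=S-K+\Upsilon/4$, where
\[
S=\sum_iv_i/u_i,\qquad\Upsilon=\|\zeta\|^2+\eta^\top D\eta-\tr D .
\]
The field $(u-v)f\rho$ points out of the box, so $\int\partial(f\rho)\le K\int f\rho$.
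For every $\eta$ this gives
\[
\int f(\Upsilon+4S)\rho\le(8K+4)\int f\rho .
\]
Let $u'$ be a second draw, conditionally independent of $u$ given $\eta$, and mark its
quantities by primes. Apply the last inequality to $u$ with weight $f$ and to $u'$ with
weight $1$:
\begin{equation}\label{eq:two}
\E_f[\Upsilon+\Upsilon'+4S+4S']\le16K+8 .
\end{equation}
Now apply \eqref{eq:sphere} with $\phi=f(u)\rho(u)\rho(u')$ and $M=D+D'$. It gives
\begin{align*}
\E_f[\Upsilon+\Upsilon']=\E_f\Bigl[&\|\zeta\|^2+\|\zeta'\|^2
+(\eta^\circ)^\top(\zeta+\zeta')-\tr\bigl(\Pi(D+D')\bigr)\\
&-\tfrac12(\zeta+\zeta'-2\bar\zeta)^\top(I-\Pi)(\zeta+\zeta')\Bigr].
\end{align*}
Since $\E[\zeta'\mid\eta,u]=\bar\zeta$, the bilinear form in the second line has the same
mean as
\[
\|(I-\Pi)\zeta\|^2+\|(I-\Pi)\zeta'\|^2-2\|(I-\Pi)\bar\zeta\|^2
\le\|\zeta\|^2+\|\zeta'\|^2 .
\]
Also, $D\preceq\Omega_v\Omega_u^{-1}$ gives $\tr(\Pi D)\le S$, and
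$\|\eta^\circ\|^2\le K$ gives $(\eta^\circ)^\top\zeta\ge-K-\|\zeta\|^2/4$. Substituting
into \eqref{eq:two},
\[
\E_f\bigl[\tfrac14(\|\zeta\|^2+\|\zeta'\|^2)+3(S+S')\bigr]\le18K+8 .
\]
By Jensen's inequality, $\E_f\|\bar\zeta\|^2$ and $\E_f\|\chi\|^2$ are also at most $CK$.
Next, use (a) with $M=\min\{D^2,|D|\}$, defined spectrally. We have
$\eta^\top M\eta\le\|\zeta\|^2$, $\|M\eta\|\le\|\zeta\|$, and
$\tr(\Pi M)\le\tr(\Pi(B+I))\le S+K$. Thus $\E_f\tr M\le CK$, and (b) follows from
$H(D)\preceq2M$.

For (c), let $Y=\eta^\top M\eta$. Choose a smooth nondecreasing $\omega$ that equals $0$
on $[0,4\gamma]$ and $1$ on $[8\gamma,\infty)$, with $t\omega'(t)\le C$. Equation
\eqref{eq:sphere} with $\phi=f\rho\,\omega(Y)$ gives
\[
\E_f[\omega(Y)(Y-\gamma)]\le\E_f\bigl[\omega(Y)\|\chi\|\sqrt Y+2\omega'(Y)Y\bigr].
\]
On the support of $\omega$ we have $\gamma\le Y/4$. Using
$\|\chi\|\sqrt Y\le(\|\chi\|^2+Y)/2$, we obtain $\E_f[\omega(Y)Y]\le CK$.
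\end{proof}

We turn to the design. The next lemma allows any number of independent centered Gaussian
rows $x_j$, with covariances $I\preceq\Sigma_{(j)}\preceq\kappa I$, and any positive
working variances $\omega_j$. Let $G$ and $R$ be the corresponding matrices. Call this
configuration \emph{$s$-regular} if
\[
\Psi(2)\ge s\quad\text{and}\quad\Psi(1/2)\le-s,\qquad\text{where }
\Psi(t)=\sum_j\frac t{\omega_j+t}-d .
\]
This implies $d\ge s$ and $N-d\ge s$. Adding or deleting one row or column changes $\Psi$
by at most one.

Call a random variable $\Xi\ge0$ \emph{controlled at level $s$} if
$\|(\Xi-C)_+\|_8\le Ce^{-cs}$. Convex combinations and conditional expectations preserve
this property. By H\"older's inequality, it holds if $\|\Xi\|_{16}\le Cs$ and
$\Pr(\Xi>C)\le Ce^{-cs}$. In particular, it holds if $\|\Xi\|_p\le C$ for some
$p\ge\max\{16,cs\}$.

We need two published bounds. Let $\ell\ge2$, let $A\succeq0$ have rank at least
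$2\ell+1$, and let $\Gamma$ be a standard Gaussian matrix with $2\ell+1$ columns. Then
$A^\Gamma=A-A\Gamma(\Gamma^\top A\Gamma)^{-1}\Gamma^\top A$ satisfies
\begin{equation}\label{eq:nys}
\E\tr A^\Gamma\le2\tail_\ell A,\qquad\E\|A^\Gamma\|\le C\tr A/\ell .
\end{equation}
The first is the second-moment bound in the proof of \citet[Theorem 10.5]{hmt}, applied to
$A^{1/2}$. The second follows from \citet[Proposition 2.2]{ftu}.

\begin{lemma}\label{lem:design}
Consider an $s$-regular configuration with $s\ge C$. Let $x\sim\mathcal N(0,\Sigma)$ be
independent of it, with $I\preceq\Sigma\preceq\kappa I$, and let
$\ell=\lfloor s/8\rfloor$. Then the following are controlled at level $s$:
\[
\tr G,\qquad s\|G\|,\qquad x^\top Gx,\qquad\frac1{x^\top Gx},\qquad\frac{\tr R}d,\qquad
\frac d{\tail_\ell R}.
\]
\end{lemma}

\begin{proof}
\emph{The trace.} Let $T=\tr G$ and $p=\lfloor s/(100\kappa)\rfloor$. We show that every
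$s/2$-regular configuration satisfies
\begin{equation}\label{eq:T}
\|T\|_p+\|1/T\|_p\le C .
\end{equation}
Put $l_j=x_j^\top Gx_j/\omega_j\in[0,1]$ and $b_j=\|Gx_j\|^2/\omega_j$, so that
$\sum_jl_j=d$ and $\sum_jb_j=T$. Differentiating in $x_j$,
\[
\nabla(Gx_j)=(1-l_j)G-Gx_jx_j^\top G/\omega_j,\qquad\nabla T=-2G^2x_j/\omega_j .
\]
Gaussian integration by parts for the field $\phi_j(T)Gx_j$ therefore gives
\[
\Bigl|\E\Bigl[\phi_j(T)\bigl((1-l_j)\tr(\Sigma_{(j)}G)-\omega_jl_j\bigr)\Bigr]\Bigr|
\le\kappa\,\E\bigl[b_j\bigl(|\phi_j(T)|+2T|\phi_j'(T)|\bigr)\bigr].
\]
For $\phi\ge0$, take first $\phi_j=\phi/(\omega_j+T)$ and then
$\phi_j=\phi/(\omega_j+\kappa T)$. Using $T\le\tr(\Sigma_{(j)}G)\le\kappa T$ and summing
over $j$,
\[
\E[\phi\,\Psi(T)]\le\kappa\,\E[3\phi+2T|\phi'|],\qquad
-\E[\phi\,\Psi(\kappa T)]\le\E[3\phi+2T|\phi'|].
\]
In the first inequality take $\phi=(T-2)_+^p$, for which $T|\phi'|\le2p(\phi+2^p)$. Since
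$\Psi(T)\ge s/2$ where $\phi>0$,
\[
(s/2)\,\E\phi\le\kappa(3+4p)\,\E\phi+4\kappa p\,2^p ,
\]
and hence $\E\phi\le2^p$. In the second take $\phi=(1/T-2\kappa)_+^p$, for which
$T|\phi'|\le2p(\phi+(2\kappa)^p)$. The same argument gives $\E\phi\le(2\kappa)^p$, and
\eqref{eq:T} follows. These test functions are justified by a smooth cutoff in $\log T$,
because $T^{p+1}$ and $T^{-p-1}$ are integrable. Indeed, the density of $X$ is bounded by
a multiple of an isotropic Gaussian density, and an inverse Wishart matrix has moments of
every order below $(N-d+1)/2$.

\emph{The operator norm.} Let $W_j=2/(\omega_j+2)\le1$, and choose a set $J$ of rows with
$\sum_{j\in J}W_j\in[s/4,s/2]$. Let $G_-$ be computed from the other rows, which are
$s/2$-regular. Let $Y$ have rows $\sqrt{W_j}\,x_j^\top$ for $j\in J$. Then
$G^{-1}\succeq G_-^{-1}+Y^\top Y/2$. Condition on $G_-$, and suppose that $\tr G_-\le C$,
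which fails with probability at most $e^{-cs}$.

For a fixed matrix $A$, with probability at least $1-e^{-s}$,
\begin{equation}\label{eq:chevet}
\|YA\|\le C(\|A\|_F+\sqrt s\,\|A\|).
\end{equation}
To see this, note that by Jensen's inequality the mean only increases if all row
covariances are raised to $\kappa I$. Then apply Chevet's inequality
$\E\|A'\Gamma A\|\le\|A'\|\|A\|_F+\|A'\|_F\|A\|$ and Gaussian concentration.

Let $E$ be the span of the top $\lfloor c_1s\rfloor$ eigenvectors of $G_-$. For a fixed
unit vector $b$, the variable $\|Yb\|^2$ dominates $\sum_{J}W_jz_j^2$ with independent
standard normal $z_j$. It is thus at least $s/8$ with probability $1-e^{-cs}$
\citep[Lemma 1]{lm}. By \eqref{eq:chevet}, $Y$ has norm at most $C\sqrt s$ on $E$. A union
bound over a net of size $C^{c_1s}$, with $c_1$ small, shows that
$\|Yb\|\ge c\sqrt s\,\|b\|$ for all $b\in E$, with probability $1-Ce^{-cs}$.

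Let $A$ be $G_-^{1/2}$ times the projector onto $E^\perp$. Then $\|A\|_F^2\le C$ and
$\|A\|^2\le C/s$, so $\|YA\|\le C$ by \eqref{eq:chevet}. Suppose $b^\top G^{-1}b\le1$, and
write $b=b_1+b_2$ with $b_1\in E$ and $b_2\in E^\perp$. Then $\|Yb\|\le\sqrt2$ and
$b_2=Aa$ with $\|a\|\le1$. It follows that $\|b_2\|^2\le C/s$ and $\|Yb_1\|\le C$, so
$\|b_1\|^2\le C/s$. Hence $s\|G\|\le C$ with probability $1-Ce^{-cs}$. Since
$s\|G\|\le sT$, this variable is controlled. So is $x^\top Gx$, because
$\|x^\top Gx\|_{16}\le C\|T\|_{16}$, and $x^\top Gx\le\kappa(2T+3s\|G\|)$ with probability
at least $1-e^{-s}$ \citep[Lemma 1]{lm}.

\emph{The inverse quadratic form.} The matrix $G^\Gamma$ arises by adding $2\ell+1$
standard Gaussian rows and letting their working variances tend to zero. These
configurations are $s/2$-regular, so $\|1/\tr G^\Gamma\|_p\le C$ by \eqref{eq:T} and
Fatou's lemma. By \eqref{eq:nys} and Jensen's inequality, $\|1/\tail_\ell G\|_p\le C$.

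Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $G$. Given $G$, the variable
$x^\top Gx$ stochastically dominates $\sum_{1\le a\le d/\ell}\mu_{a\ell}Y_a$, where the
$Y_a$ are independent chi-squared variables with $\ell$ degrees of freedom. Moreover,
$\ell\sum_a\mu_{a\ell}\ge\tail_\ell G$, and $\E(\ell/Y_a)^p\le2^p$ because $p\le\ell/4$.
Convexity of $t\mapsto t^{-p}$ now gives $\|1/x^\top Gx\|_p\le C$.

\emph{The residual matrix.} We have $R_{jj}=1/(\omega_j+L_j)$, where
$L_j=x_j^\top G_{-j}x_j$ and $G_{-j}$ omits row $j$. Both $L_j$ and $1/L_j$ are controlled
by the previous steps. Regularity gives $\sum_j(1+\omega_j)^{-1}\in[d/2,2d]$. With
probability weights $\pi_j\propto(1+\omega_j)^{-1}$,
\[
\frac{\tr R}d\le2\sum_j\pi_j(1+1/L_j),\qquad\frac d{\tr R}\le2\sum_j\pi_j(1+L_j),
\]
so both ratios are controlled. Finally, $R^\Gamma$ is the residual matrix of the
$s/2$-regular design $[X,\Gamma]$. By \eqref{eq:nys} and Jensen's inequality,
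$d/\tail_\ell R\le2\,\E[d/\tr R^\Gamma\mid X]$, which is controlled.
\end{proof}

Since $u$ depends on the data, we need these estimates for all weights at once. In the
next three lemmas we assume, for a sufficiently large $C$, that
\begin{equation}\label{eq:gap}
\gamma\ge CK\qquad\text{and}\qquad|n_A-d|\ge\gamma\ \text{ for every }A\subseteq[K],
\text{ including }A=\emptyset .
\end{equation}
For $w\in(0,\infty)^K$, let $\lambda(w)>0$ solve $\sum_in_i\lambda/(w_i+\lambda)=d$. This
function is smooth, increasing and homogeneous of degree one. Put
$k=\lfloor\gamma/64\rfloor$ and
\begin{align*}
\Theta&=\sup_w\max\Bigl\{1,\ \frac{\tr G_w}{\lambda(w)},\ \frac{\gamma\|G_w\|}{\lambda(w)},\
\frac{\lambda(w)\tr R_w}d,\ \frac d{\lambda(w)\tail_kR_w}\Bigr\},\\
\Theta_x&=\sup_w\max\Bigl\{\frac{x^\top G_wx}{\lambda(w)},\
\frac{\lambda(w)}{x^\top G_wx}\Bigr\}.
\end{align*}

\begin{lemma}\label{lem:uniform}
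For $x$ as in Lemma~\ref{lem:design}, both $\Theta$ and $\Theta_x$ are controlled at level
$\gamma$. The same holds for $\Theta_x$ if $x$ is a row of $X$ and $G_w$ omits that row.
Moreover, for every $w$, the numbers $h_i=\lambda(w)/(w_i+\lambda(w))$ satisfy
$\sum_in_ih_i(1-h_i)\ge\gamma/2$.
\end{lemma}

\begin{proof}
By homogeneity assume $\lambda(w)=1$, and use the coordinates $h_i=1/(1+w_i)$. Put
$m_i=n_i\min\{h_i,1-h_i\}$ and $A=\{i:h_i>1/2\}$. Since $\sum_in_ih_i=d$, we have
$\sum_im_i\ge|n_A-d|\ge\gamma$, which proves the last claim.

Choose $s\in\{\gamma,2\gamma,4\gamma,\dots\}$ with $s\le\sum_im_i<2s$. A row contributes
$2h/(1+h)$ to $\Psi(2)$ and $h/(2-h)$ to $\Psi(1/2)$. These lie above and below $h$,
respectively, by at least $h(1-h)/2$. Hence $w$ is $s/4$-regular.

Define the cell of $w$ to be the set of all $h\in(0,1)^K$ with the same $A$ and the same
integers $\lfloor16Km_i/s\rfloor$. These integers sum to at most $32K$, so at most
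$2^K\binom{33K}K\le C^K$ cells occur for each $s$. Two points of a cell satisfy
$\sum_in_i|h_i-h_i'|\le s/16$. The two contributions above are $2$-Lipschitz in $h$, so
every point of the cell is $s/8$-regular.

Each variable in Lemma~\ref{lem:design} is monotone in $w$, and a cell is an increasing
union of compact boxes. On each box the supremum is attained at a deterministic corner. By
monotone convergence, the supremum over the cell is controlled at level $s/8$. Summing
over cells,
\[
\|(\Theta-C)_+\|_8\le\sum_{a\ge0}C^Ke^{-c2^a\gamma}\le Ce^{-c\gamma/2}.
\]
The same argument applies to $\Theta_x$. Omitting a row lowers the regularity by at most
one.
\end{proof}

From now on write $\lambda=\lambda(v)$, $\xi=\hat\theta_v-\gt$ and
$\Delta=\hat\theta_u-\hat\theta_v$. For a large constant $C_1$, define the event
\[
\mathcal G=\{\|\xi\|^2+\|\Delta\|^2\le C_1\lambda,\ \ \lambda/C_1\le\lambda(u)\le
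C_1\lambda\}.
\]
The next lemma handles the complement of $\mathcal G$. It also bounds the cross term,
which need not vanish for non-Gaussian noise.

\begin{lemma}\label{lem:far}
We have $\E[\|\Delta\|^2;\mathcal G^c]\le CK\lambda/\gamma$ and
$|\E\,\xi^\top\Delta|\le\E\|\Delta\|^2+CK\lambda/\gamma$.
\end{lemma}

\begin{proof}
Let $w=u+v$ and $f(u)=\lambda(w)$. By Euler's identity,
$(v-u)\cdot\nabla f\ge-w\cdot\nabla\lambda(w)=-f$, so Lemma~\ref{lem:stein} applies. Put
\[
L=G_vX^\top\Omega_v^{-1/2},\qquad\Lambda=G_wX^\top\Omega_w^{-1}\Omega_v^{1/2}.
\]
We have $X\Delta=\Omega_v(R_u+R_v)y-\Omega_wR_uy$. Multiplying by
$G_wX^\top\Omega_w^{-1}$ and using $X^\top R_u=0$ gives the second of the identities
\[
\xi=L\eta,\qquad\Delta=\Lambda(2Q+D)\eta .
\]
Both $LL^\top$ and $\Lambda\Lambda^\top$ are at most $G_w$. Thus $L$ and $\Lambda$ have
squared Frobenius norm at most $\Theta f$ and squared operator norm at most
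$\Theta f/\gamma$. So $M=\frac\gamma{2\Theta f}(L^\top L+Q\Lambda^\top\Lambda Q)$
satisfies the hypotheses of Lemma~\ref{lem:stein}(c). With
\[
\mathcal E=K+\|\zeta\|^2+\|\chi\|^2+\tr H(D)+(\eta^\top M\eta-8\gamma)_+ ,
\]
we obtain
\begin{equation}\label{eq:crude}
\E[f\mathcal E\mid X]\le CK\,\E[f\mid X],\qquad
\|\xi\|^2+\|\Delta\|^2\le C\Theta f\,(1+\mathcal E/\gamma).
\end{equation}

Suppose $\mathcal E\le k/4$. Then at most $k$ eigenvalues of $D$ lie outside
$[-1/2,1/2]$. Since $V_w=V_u+V_v$, we have $\Omega_v^{1/2}R_w\Omega_v^{1/2}=B(I+B)^{-1}$.
Consequently, $R_v\preceq3R_w+A_1$ and $R_u\preceq2R_v+A_2$ for positive semidefinite
$A_1,A_2$ of rank at most $k$. By Weyl's inequalities, $\tail_kR_v\le3\tr R_w$ and
$\tail_kR_u\le2\tr R_v$. The definition of $\Theta$ then gives
\begin{equation}\label{eq:scale}
\lambda/(2\Theta^2)\le\lambda(u)\le f\le3\Theta^2\lambda
\qquad\text{on }\{\mathcal E\le k/4\}.
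\end{equation}
It follows that $\E[f\mid X]\le3\Theta^2\lambda+(CK/k)\,\E[f\mid X]$. The function $f$ is
bounded on the box, and $CK/k\le1/2$ by \eqref{eq:gap}. Hence
$\E[f\mid X]\le6\Theta^2\lambda$, and
\begin{equation}\label{eq:weighted}
\E[\Theta f\mathcal E]\le CK\lambda\,\E\Theta^3\le CK\lambda .
\end{equation}

On $\{\mathcal E>k/4\}$, \eqref{eq:crude} gives
$\|\Delta\|^2\le C\Theta f\mathcal E/\gamma$, which contributes at most
$CK\lambda/\gamma$. On the rest of $\mathcal G^c$, \eqref{eq:crude} and \eqref{eq:scale}
give $\|\Delta\|^2\le C\Theta^3\lambda$ and force $\Theta$ to exceed a constant that grows
with $C_1$. By Lemma~\ref{lem:uniform}, this part contributes at most
$C\lambda e^{-c\gamma}$. This proves the first claim.

For the second, write $\xi^\top\Delta=\eta^\top M'\eta$ with $M'=L^\top\Lambda(2Q+D)$.
Since $QL^\top=0$, we have $\tr M'=0$. Lemma~\ref{lem:stein}(a), with weight $1$, gives
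\[
\E\,\xi^\top\Delta=\E[\chi^\top L^\top\Delta-\tr(\Pi M')].
\]
The first term is at most $\|\Delta\|^2+\Theta f\|\chi\|^2/\gamma$ in absolute value. For
the second, split $D$ into a part of operator norm at most one and a part of nuclear norm
at most $\tr H(D)$. As $\Pi$ has rank $K$,
$|\tr(\Pi M')|\le(\Theta f/\gamma)(3K+\tr H(D))$. Now apply \eqref{eq:weighted}.
\end{proof}

On $\mathcal G$, we pass from the in-sample bound to the parameter error by adding one
observation.

\begin{lemma}\label{lem:near}
We have $\E[\|\Delta\|^2;\mathcal G]\le CK^2\lambda/\gamma$. If $\Sigma_i=I$ for all $i$,
then $\E[\|\Delta\|^2;\mathcal G]\le CK\lambda/\gamma$.
\end{lemma}

\begin{proof}
By rotation invariance we may take $\eta=(1,\dots,1)$, so that the rows of each domain are
exchangeable. Let $F=\zeta\zeta^\top+H(D)$. Its trace is rotation invariant, so
$\E\tr F\le CK$ by Lemma~\ref{lem:stein}. For $a\ne0$ in the range of $Q$, convexity of
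$H$ gives
\begin{equation}\label{eq:psi}
\psi(a):=\min\Bigl\{1,\ \frac{(a^\top\zeta)^2}{\|a\|^2}
+\Bigl(\frac{a^\top Da}{\|a\|^2}\Bigr)^2\Bigr\}\le\frac{a^\top Fa}{\|a\|^2}.
\end{equation}

\emph{Adding an observation.} Fix $i\in\{0,1,\dots,K\}$, with the conventions
$u_0=v_0=0$ and $\Sigma_0=I$. Draw an independent $x\sim\mathcal N(0,\Sigma_i)$ and give
it the label $x^\top\gt+\sqrt{v_i}$. Define
\begin{gather*}
P_u=u_i+x^\top G_ux,\qquad t_u=\sqrt{v_i}-x^\top(\hat\theta_u-\gt),\qquad
q(u)=(P_v/P_u)^{1/4}e^{-t_u^2/(4P_u)},\\
\psi=\min\bigl\{1,\ P_v(t_u/P_u-t_v/P_v)^2+(P_v/P_u-1)^2\bigr\}.
\end{gather*}
Let $\rho^+\propto q\rho$, and write $\E^+$ for expectation when $u\sim\rho^+$. If $q>2$,
then $P_v/P_u>16$ and $\psi=1$. Thus $\int q\rho\le2+\int q\psi\rho$. For any
$c_2\in(0,1]$, it follows that
\begin{equation}\label{eq:change}
\int\psi\rho^+\ge\frac{\int q\psi\rho}{2+\int q\psi\rho}
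\ge\frac{c_2}3\int_{\{q\ge c_2\}}\psi\rho .
\end{equation}

Introduce the events
\begin{gather*}
\mathcal G_i=\mathcal G\cap\{1/C_2\le(u_i+\lambda)/(v_i+\lambda)\le C_2\},\\
\mathcal U=\{\Theta_x\le C\},\qquad
\mathcal T=\{|x^\top\xi|+|x^\top\Delta|\le C_3\sqrt\lambda\},
\end{gather*}
where $C_2$ is a constant chosen below and $\Pr(\mathcal U^c)\le Ce^{-c\gamma}$. Under
$\rho$, the vector $x$ is independent of $(X,u)$. For large $C_3$, the Cauchy--Schwarz
inequality therefore gives $\E[(x^\top\Delta)^2;\mathcal T\mid X,u]\ge\|\Delta\|^2/2$ on
$\mathcal G$.

On $\mathcal G_i\cap\mathcal U\cap\mathcal T$ we have
$P_u\asymp P_v\asymp v_i+\lambda$ and $t_u^2+t_v^2\le CP_v$, so $q\ge c_2$ for a constant
$c_2>0$. On the same event, the identity
\[
-x^\top\Delta=t_u-t_v=P_u(t_u/P_u-t_v/P_v)+t_v(P_u/P_v-1)
\]
gives $(x^\top\Delta)^2\le C(v_i+\lambda)\psi$. Since $\mathcal U$ does not depend on $u$,
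\eqref{eq:change} yields
\begin{equation}\label{eq:transfer}
\E[\|\Delta\|^2;\mathcal G_i]\le C(v_i+\lambda)\,\E^+[\psi;\mathcal U]
+C\lambda e^{-c\gamma}.
\end{equation}

\emph{General covariances.} Let $h_i=\lambda/(v_i+\lambda)$. By Lemma~\ref{lem:uniform},
we can choose $i\ge1$ with $n_ih_i(1-h_i)\ge\gamma/(2K)$. Append the new observation to
domain $i$ as row $j$. This multiplies $\det V_u$ by $P_u$, up to a factor free of $u$,
and adds $t_u^2/P_u$ to $y^\top R_uy$. Hence $\rho^+$ is the density \eqref{eq:rho} of the
enlarged sample, on the same box.

In the enlarged sample, $(R_u)_{jj}=1/P_u$ and $(R_uy)_j=t_u/P_u$. Therefore
$\psi=\psi(a)$, where $a$ is the $j$th column of $Q$. On $\mathcal U$ we have
$\|a\|^2=v_i/P_v\ge c(1-h_i)$. By exchangeability,
$\E^+[a^\top Fa]=\E^+F_{jj}\le CK/n_i$. So \eqref{eq:psi} gives
\[
\E^+[\psi;\mathcal U]\le\frac{CK}{n_i(1-h_i)}.
\]

It remains to treat $\mathcal G\setminus\mathcal G_i$. Now let $j$ be a row of domain $i$
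in the original sample, and let $a$ be the $j$th column of $Q$. By
Lemma~\ref{lem:uniform}, outside an event of probability $Ce^{-c\gamma}$ we have
$1/(R_w)_{jj}\asymp w_i+\lambda(w)$ for all $w$. If this holds and $C_2$ is large, then on
$\mathcal G\setminus\mathcal G_i$ the ratio $(R_u)_{jj}/(R_v)_{jj}$ lies outside
$[1/2,2]$. In that case $\psi(a)\ge1/4$, and so $F_{jj}\ge c(1-h_i)$. By Markov's
inequality,
\[
\Pr(\mathcal G\setminus\mathcal G_i)\le\frac{CK}{n_i(1-h_i)}+Ce^{-c\gamma}.
\]
Recall that $\|\Delta\|^2\le C_1\lambda$ on $\mathcal G$ and that
$v_i+\lambda=\lambda/h_i$. Together with \eqref{eq:transfer}, this gives
\[
\E[\|\Delta\|^2;\mathcal G]\le\frac{CK\lambda}{n_ih_i(1-h_i)}+C\lambda e^{-c\gamma}
\le\frac{CK^2\lambda}\gamma .
\]

\emph{Identity covariances.} Take $i=0$, so that $\mathcal G_0=\mathcal G$. Condition on
$x$ and rotate $\R^d$ so that $x$ points along the last axis. Write $X=[X',z]$, and mark
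quantities computed from $(X',\varepsilon)$ by primes. Block inversion gives
\begin{gather*}
P_u=\frac{\|x\|^2}{z^\top R'_uz},\qquad
t_u=-\|x\|\,\frac{z^\top R'_u\varepsilon}{z^\top R'_uz},\\
\det G_u=\frac{\det G'_u}{z^\top R'_uz},\qquad
\varepsilon^\top R_u\varepsilon=\varepsilon^\top R'_u\varepsilon-\frac{t_u^2}{P_u}.
\end{gather*}
Thus $\rho^+=\rho'$, and under $\E^+$ the column $z$ is independent of $(X',u)$. Moreover,
$\psi$ equals $\psi(a)$ for the primed sample, with $a=Q'\Omega_v^{-1/2}z$. The
conditional covariance of $a$ has norm $\|R'_v\|$. On
$\mathcal U\cap\{\|x\|^2\ge d/2\}$ we have $\|a\|^2=\|x\|^2/P_v\ge cd/\lambda$. By
\eqref{eq:psi},
\[
\E^+[\psi;\mathcal U]\le\frac{C\lambda}d\,\E^+\bigl[\|R'_v\|\tr F'\bigr]+e^{-cd}
\le\frac{CK\lambda}d\,\E\|R'_v\|+e^{-cd}.
\]
The last step returns to spherical noise by rotation invariance and applies
Lemma~\ref{lem:stein} conditionally on $X'$.

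Finally, write $X'=[X'',\Gamma]$, where $\Gamma$ has $2k+1$ columns, so that
$R'_v=(R''_v)^\Gamma$. With working variances $v/\lambda$, the design $X$ is
$\gamma/4$-regular, so $X''$ is $\gamma/8$-regular. By \eqref{eq:nys} and
Lemma~\ref{lem:design}, $\E\|R'_v\|\le Cd/(\lambda\gamma)$. Since $d\ge\gamma$, we get
$\E^+[\psi;\mathcal U]\le CK/\gamma$, and \eqref{eq:transfer} completes the proof.
\end{proof}

The last lemma covers the branch of the algorithm in which all domains are large.

\begin{lemma}\label{lem:low}
If $d<\gamma$ and $\gamma\ge32$, the within-domain estimates in Algorithm~\ref{alg}
satisfy $\E\|\hat\theta_u-\gt\|^2\le(1+CK/\gamma)\risk(v)$.
\end{lemma}

\begin{proof}
Here $n_i\ge d+\gamma$ for all $i$. Condition on $X$, let $P_i$ project onto the range of
$X_i$, and put $t_i=\|P_i\eta_i\|^2/d$. Then $dt_i/n_i$ has the
$\mathrm{Beta}(d/2,(n_i-d)/2)$ law, and
\[
\frac{u_i}{v_i}-1=-\frac d{n_i-d}(t_i-1).
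\]
Beta moments give $\E t_i=1$, $\|t_i-1\|_8\le C/\sqrt d$ and $\|v_i/u_i\|_8\le C$. So
$\tau=\max_i|t_i-1|$ and $\mu=\max_iv_i/u_i$ satisfy $\|\tau\|_8\le CK^{1/8}/\sqrt d$ and
$\|\mu\|_8\le CK^{1/8}$.

Write $G_uX^\top\Omega_u^{-1}\Omega_v^{1/2}=L+A$, where $L=G_vX^\top\Omega_v^{-1/2}$. Then
$LQ=0$, $A=AQ$ and $(L+A)\Omega_u\Omega_v^{-1}Q=0$. It follows that
\[
AQ\Omega_u\Omega_v^{-1}Q=-L(\Omega_u\Omega_v^{-1}-I)Q,
\]
and hence $\|A\|_F\le\delta\|L\|_F$ with $\delta=d\tau\mu/\gamma$. Given $t$, the vectors
$P_i\eta_i$ are independent and centered, with covariances $t_iP_i$. Using $LA^\top=0$,
the conditional risk is
\[
\tr\bigl((L+A)\Omega_t(L+A)^\top\bigr)\le\tr(L\Omega_tL^\top)
+\|L\|_F^2\bigl(2\tau\delta+(1+\tau)\delta^2\bigr).
\]
The first term has mean $\|L\|_F^2=\tr G_v$. By H\"older's inequality and $d<\gamma$, the
last parenthesis has mean at most $CK/\gamma$.
\end{proof}

We can now state and prove the upper bound.

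\begin{theorem}[Formal]\label{thm:upper-formal}
Let $\hat\theta$ be the output of Algorithm~\ref{alg} in the model of Section 2.
\begin{enumerate}
\item[(i)] For every $\kappa\ge1$ there is a constant $C_\kappa$ such that, if every
$\Sigma_i$ has condition number at most $\kappa$ and $\gamma\ge C_\kappa K$, then
\[
\E\|\hat\theta-\gt\|^2\le\Bigl(1+\frac{C_\kappa K^2}\gamma\Bigr)\risk(\sigma^2).
\]
\item[(ii)] There is an absolute constant $C$ such that, if the $\Sigma_i$ are
proportional and $\gamma\ge CK$, then
\[
\E(\hat\theta-\gt)(\hat\theta-\gt)^\top\preceq\Bigl(1+\frac{CK}\gamma\Bigr)\E G_{\sigma^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The algorithm is equivariant under linear changes of the covariates. In (ii) we may
therefore take $\Sigma_i=I$. Both sides are then multiples of the identity, so it suffices
to compare traces. Let $\epsilon=K^2/\gamma$ in (i) and $\epsilon=K/\gamma$ in (ii).

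The formula $\tr G_v=\min_{AX=I}\tr(A\Omega_vA^\top)$ extends $\risk$ to a concave
function on $[0,\infty)^K$ that is continuous along decreasing sequences. With
$v_i=\|\varepsilon_i\|^2/n_i$, Jensen's inequality gives $\E\risk(v)\le\risk(\sigma^2)$.
It is thus enough to bound the risk by $(1+C\epsilon)\risk(v)$ for each deterministic
$\varepsilon$.

If $n_A>d$, the domains in $A$ almost surely admit an exact fit only when their noise
vanishes, and the algorithm then returns $\gt$. Assume from now on that there is no such
$A$. If $d<\gamma$, then all $v_i$ are positive and Lemma~\ref{lem:low} applies. So let
$d\ge\gamma$, in which case \eqref{eq:gap} holds. Suppose first that every $n_i\ge9$.

We check that \eqref{eq:rho} can be normalized. By symmetry, consider the region
$u_1\ge\dots\ge u_K$. Let $l$ be the first index with $n_1+\dots+n_l\ge r$, and put
$t=u_l$ and $s_i=u_i/t$. Almost surely, all $r\times r$ minors of $Z$ are nonzero. The
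Cauchy--Binet formula then bounds $\det V_u$ below by a positive multiple of
$t^r\prod_{i<l}s_i^{n_i}$. The domains $l,\dots,K$ have more than $d$ rows, so
$y^\top R_uy\ge b/t$ for some $b>0$ depending on the data. With respect to
$\prod_idu_i/u_i$, the unnormalized density is thus at most a multiple of
\[
t^{2K-r/4}e^{-b/(4t)}\prod_{i<l}s_i^{2-n_i/4}\prod_{i>l}s_i^2 .
\]
This is integrable because $r>8K$ and $n_i>8$. The bound is locally uniform in $y$, so the
normalizing constant is continuous in $y$.

If all $v_i$ are positive, Lemmas~\ref{lem:far} and~\ref{lem:near} give, for $u$
restricted to any box,
\[
\E\|\xi+\Delta\|^2\le\risk(v)+3\,\E\|\Delta\|^2+CK\lambda/\gamma
\le\risk(v)+C\epsilon\lambda .
\]
By \eqref{eq:T}, $\risk(v)\ge c\lambda$. Letting the box increase to $(0,\infty)^K$ and
applying Fatou's lemma gives the required bound. If some blocks of $\varepsilon$ vanish,
replace them by $(\delta,\dots,\delta)$, let $\delta\downarrow0$, and apply Fatou's lemma
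again.

In general, the algorithm discards at most $8K<r$ rows, and the remaining domains still
satisfy \eqref{eq:gap}. Let $\tilde G_v$ be computed from them. The matrix
$\tilde G_v-G_v$ has rank at most $8K$ and lies between $0$ and $\tilde G_v$. For positive
$v$, Lemma~\ref{lem:uniform} and \eqref{eq:T} give
\[
\E\tr\tilde G_v\le\risk(v)+8K\,\E\|\tilde G_v\|
\le\risk(v)+\frac{CK}\gamma\,\E\tr\tilde G_v .
\]
Hence $\E\tr\tilde G_v\le(1+CK/\gamma)\risk(v)$. This extends to all $v\ge0$ by decreasing
limits, and the theorem follows.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:lower}}

In this subsection the covariates are isotropic, the noise is Gaussian with variance
vector $v$, and all constants are absolute. Auxiliary letters are defined afresh. Write
$X=UW^{1/2}$ with $W=X^\top X$. Then $U$ is a uniformly distributed orthonormal frame, it
is independent of $W$, and $\E W^{-1}=I/(r-1)$.

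We first reduce the lower bound to the disagreement between two weighted fits.

\begin{lemma}\label{lem:pitman}
Let $v$ have a finitely supported prior, independent of $X$. Let $v'$ be a conditionally
independent draw from the posterior of $v$ given $(X,Z^\top y)$. Then
\[
\cost\ge\frac{\E\|\hat\theta_v-\hat\theta_{v'}\|^2}{2\,\E\risk(v)}.
\]
In particular, fix two vectors $v$ and $\tilde v\le2v$. Let $\mathcal A$ be an event
determined by $X$ on which the two conditional laws of $Z^\top y$ have total variation
distance at most $1/12$. Then
$\cost\ge c\,\E_v[\|\hat\theta_v-\hat\theta_{\tilde v}\|^2;\mathcal A]/\risk(v)$.
\end{lemma}

\begin{proof}
Mixing over $v$ gives a location model in $\gt$. Under squared loss, its minimax risk is
the risk of the Pitman estimator, the posterior mean under a flat prior \citep{kiefer}.
This posterior is the mixture of the laws $\mathcal N(\hat\theta_v,G_v)$, weighted by the
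posterior of $v$ given $(X,Z^\top y)$. The minimax risk is therefore
$\E\risk(v)+\frac12\E\|\hat\theta_v-\hat\theta_{v'}\|^2$. It is at most
$(1+\cost)\,\E\risk(v)$, which proves the first claim.

For the second, use the uniform prior on $\{v,\tilde v\}$. Let $p,\tilde p$ be the two
densities of $Z^\top y$, and let $F=\|\hat\theta_v-\hat\theta_{\tilde v}\|^2$. Given $X$,
the numerator is $\int Fp\tilde p/(p+\tilde p)\ge\frac12\int F\min\{p,\tilde p\}$. Since
$F$ is a nonnegative quadratic form in a centered Gaussian vector,
$\int F^2p\le3(\int Fp)^2$. On $\mathcal A$, the Cauchy--Schwarz inequality gives
$\int F(p-\tilde p)_+\le\frac12\int Fp$, and the claim follows.
\end{proof}

We use three standard facts about an $n\times m$ standard Gaussian matrix with $n\ge m$.
For suitable constants, each holds with probability at least $0.99$. Its norm is at most
$C\sqrt n$. Its least singular value is at least $c(n-m+1)/\sqrt n$ \citep{rv}. If $m=n$,
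then for any given $j$ its $j$th smallest singular value is at most $Cj/\sqrt n$
\citep{szarek}.

\begin{lemma}\label{lem:two}
For all sample sizes, $\cost\ge c/(g+1)$. If $r\le g$, then also
$\cost\ge c\min\{r/g,1/r\}$.
\end{lemma}

\begin{proof}
Use variances that are constant on a set attaining $g$ and on its complement. This reduces
the problem to $K=2$ with $g=|n_1-d|\le g_2=|n_2-d|$.

\emph{Diagonalization.} Let $m=\min\{n_1,n_2,d,r\}$. The matrix $U_1^\top U_1$ has
$(d-n_1)_+$ eigenvalues equal to zero, $(d-n_2)_+$ equal to one, and $m$ others, which we
write as $\tau_j/(1+\tau_j)$. The $\tau_j$ are distributed as the eigenvalues of
$(Y_2^\top Y_2)^{-1}Y_1^\top Y_1$, where $Y_1,Y_2$ are independent standard Gaussian
matrices of sizes $(m+g)\times m$ and $(m+g_2)\times m$. This is immediate if $m=d$. The
other cases follow from the CS decomposition, by applying that case to the narrowest block
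row or block column of the Haar matrix $[U,Z]$.

Consider
\[
v=(s,1),\qquad\tilde v=\bigl(s(1+\delta_1),1+\delta_2\bigr),\qquad
|\delta_1|,|\delta_2|\le1/2,
\]
and put $\alpha_j=s/(s+\tau_j)$. Along the $j$th eigenvector, the two domains give
independent estimates of a coordinate of $W^{1/2}\gt$, with variances
$v_1(1+\tau_j)/\tau_j$ and $v_2(1+\tau_j)$. The fit $\hat\theta_v$ puts weight $\alpha_j$
on the second one, and has variance $(1+\tau_j)\alpha_j\le\alpha_j+s$. Under $\tilde v$
the weight changes by
\[
\frac{\alpha_j(1-\alpha_j)(\delta_1-\delta_2)}{1+\alpha_j\delta_1+(1-\alpha_j)\delta_2}.
\]
The vector $Z^\top y$ is equivalent to $(n_i-d)_+$ pure noise coordinates from each domain
$i$, together with the $m$ differences of the two estimates. All of these are independent,
and under $v$ the $j$th difference has variance $(1+\tau_j)/(1-\alpha_j)$. Let
$\mathrm{KL}$ be the Kullback--Leibler divergence between the two laws of $Z^\top y$ given
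$X$. We obtain
\begin{align}
(r-1)\risk(v)&\le(d-n_1)_++s(d-n_2)_++sm+\E\sum_j\alpha_j,\label{eq:l1}\\
(r-1)\,\E_v\bigl[\|\hat\theta_v-\hat\theta_{\tilde v}\|^2\mid U\bigr]
&\ge c(\delta_1-\delta_2)^2\sum_j\alpha_j^2(1-\alpha_j),\label{eq:l2}\\
\mathrm{KL}&\le C\sum_{i=1}^2(n_i-d)_+\delta_i^2
+C\sum_j\bigl(\alpha_j\delta_1+(1-\alpha_j)\delta_2\bigr)^2.\label{eq:l3}
\end{align}
By Pinsker's inequality, Lemma~\ref{lem:pitman} applies on any event where \eqref{eq:l3}
is a small enough constant.

\emph{The first bound.} Take
\[
s=\frac{(g+1)^2}{(m+g)(m+g_2)}\le1,\qquad k=\min\{m,g+1\}.
\]
Then $sm\le k$ and $sg_2\le g+1$. By interlacing, adding two rows to $Y_1$ lowers
$\sum_j\alpha_j$ by at most two. After this addition,
$\E\sum_j1/\tau_j=m(m+g_2)/(g+1)$. Since $\alpha_j\le\min\{1,s/\tau_j\}$, we get
$\E\sum_j\alpha_j\le\min\{m,g+3\}\le3k$. So the right side of \eqref{eq:l1} is at most
$C(g+1)$, and it is at most $Ck$ if $n_1,n_2\ge d$.

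Next we show that, with probability at least $0.9$, the $k$ smallest $\tau_j$ lie in
$[cs,Cs]$. The lower bound follows from the least singular value of $Y_1$ and the norm of
$Y_2$. For the upper bound, complete $Y_1$ to a square matrix by adding $g$ columns. By
interlacing, there is a $k$-dimensional subspace on which
$\|Y_1b\|^2\le C(g+k)^2\|b\|^2/(m+g)$. This subspace is independent of $Y_2$, and
$m+g_2\ge2k-1$, so $\|Y_2b\|^2\ge c(m+g_2)\|b\|^2$ on it. The min--max principle gives the
upper bound. Together with Markov's inequality, this yields an event $\mathcal A$,
determined by the $\tau_j$ and of probability at least $1/2$, on which
\[
\sum_j\alpha_j\le Ck,\qquad\sum_j\alpha_j^2(1-\alpha_j)\ge ck .
\]

Let $c_0$ be a small constant. If $k=g+1$ or $n_1,n_2\ge d$, take
$\delta_1=c_0/\sqrt{g+1}$ and $\delta_2=0$. Then \eqref{eq:l1} is at most $Ck$, and on
$\mathcal A$ the bound \eqref{eq:l2} is at least $cc_0^2k/(g+1)$. Otherwise $k=m$ and some
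$n_i<d$. Take $\delta_i=c_0/\sqrt m$ and set the other perturbation to zero. Then
\eqref{eq:l1} is at most $C(g+1)$, and on $\mathcal A$ the bound \eqref{eq:l2} is at least
$cc_0^2$. In both cases $\mathrm{KL}\le Cc_0^2$ on $\mathcal A$, so $\cost\ge c/(g+1)$.

\emph{The second bound.} If $r\le g$, then $n_1=r+g_2$, $n_2=r+g$, $d=r+g+g_2$ and $m=r$.
Take $s=(r+g)/(r+g_2)$, so that \eqref{eq:l1} is at most $5g$. The ratios $\tau_j/s$ are
the eigenvalues of $S_2^{-1}S_1$, where $S_i$ is $Y_i^\top Y_i$ divided by the number of
rows of $Y_i$. Each $Y_i$ has at least $2r$ rows, and $\E\|S_1-S_2\|_F^2\le2r(r+1)/g$.
With probability at least $1/2$, therefore, all $\tau_j/s$ lie in $[c,C]$ and
\[
\sum_j(2\alpha_j-1)^2\le\sum_j(\tau_j/s-1)^2\le Cr^2/g .
\]
Choose $\delta_1=-\delta_2=c_0\min\{1,\sqrt g/r\}$. On this event
$\mathrm{KL}\le Cc_0^2$, and \eqref{eq:l2} is at least $cr\delta_1^2$. Hence
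$\cost\ge cr\delta_1^2/g\ge c\min\{r/g,1/r\}$.
\end{proof}

The next lemma shows that the costs of different domains can add up.

\begin{lemma}\label{lem:many}
Let $d\ge2K$, $n_1=\dots=n_{K-1}=1$ and $n_K=4d$, so that $g=\gamma=d-K+1$. Then
$\cost\ge cK/\gamma$.
\end{lemma}

\begin{proof}
Let $v_K=1$, and let $v_1,\dots,v_{K-1}$ be independent and uniform on $\{1,2\}$. Let
$\tilde\theta$ be the least squares fit on domain $K$ and $S=(X_K^\top X_K)^{-1}$. Then
$\risk(v)\le\E\tr S\le1$. Stack the other domains into $(X_0,y_0)$, and put
\[
z=y_0-X_0\tilde\theta,\qquad M_v=X_0SX_0^\top+\diag(v_1,\dots,v_{K-1}).
\]
Given $X$ and $v$, we have $z\sim\mathcal N(0,M_v)$. The remaining residuals carry no
information about $v$, and $\hat\theta_v=\tilde\theta+SX_0^\top M_v^{-1}z$. With
probability at least $1/2$, the spectra of $dS$ and $X_0X_0^\top/d$ lie in $[c,C]$. Fix
such an $X$. Since $M_v^{-1}-M_{v'}^{-1}=M_{v'}^{-1}(M_{v'}-M_v)M_v^{-1}$,
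\[
\|\hat\theta_v-\hat\theta_{v'}\|^2\ge\frac cd\sum_{i<K}(v_i-v_i')^2(M_v^{-1}z)_i^2 .
\]
We have $(M_v^{-1}z)_i=t_i/(v_i+b_i)$, where $t_i=z_i-\E[z_i\mid z_{-i},v]$ has
conditional law $\mathcal N(0,v_i+b_i)$ and $0\le b_i\le C$. The conditional mean, the
number $b_i$ and the law of $z_{-i}$ do not involve $v_i$. The event $1\le|t_i|\le2$ has
probability at least $c$. On it, both values of $v_i$ have conditional probability at
least $c$ given $(z,v_{-i},v')$. Each summand therefore has mean at least $c$, and
Lemma~\ref{lem:pitman} gives $\cost\ge c(K-1)/d\ge cK/\gamma$.
\end{proof}

We finish by combining the upper and lower bounds.

\begin{theorem}[Formal]\label{thm:lower-formal}
There are absolute constants $c,C>0$ such that, for all $K\ge2$, $d\ge1$ and
$n_1,\dots,n_K\ge1$ with $r\ge2$,
\[
c\,\varphi\le\min\{1,\cost\}\le CK\varphi,\qquad\varphi=\frac1{g+1}+\frac r{g+r^2}.
\]
Along any sequence with bounded $K$, we have $\cost\to0$ if and only if $g\to\infty$.
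Moreover, for every $K\ge2$ and every integer $\gamma\ge CK$, there are sample sizes and a
dimension with this value of $\gamma$ for which $cK/\gamma\le\cost\le CK/\gamma$.
\end{theorem}

\begin{proof}
If $r>g$, then $\varphi\asymp1/(g+1)$. If $r\le g$, then $\varphi\asymp\min\{r/g,1/r\}$.
The lower bound is thus Lemma~\ref{lem:two}.

Theorem~\ref{thm:upper-formal}(ii) gives $\min\{1,\cost\}\le CK/(\gamma+1)$. It remains to
show that $\cost\le r/g$ when $r\le g$. In this case $|n_i-r|=|N-n_i-d|\ge g$ forces
$n_i\ge r+g$ for every $i$. Ordinary least squares has risk
\[
\frac{\E\tr(U^\top\Omega_vU)}{r-1}\le\frac{\sum_in_iv_i}{r-1}.
\]
On the other hand, $Q=\Omega_v^{1/2}R_v\Omega_v^{1/2}$ is a projector of rank $r$, so
\[
(r-1)\risk(v)=\E\tr(U^\top\Omega_v^{-1}U)^{-1}=\E\tr\bigl(\Omega_v(I-Q)\bigr)
\ge\sum_i(n_i-r)v_i .
\]
The ratio of the two risks is at most $1+r/g$, as required.

The characterization follows from $1/(g+1)\le\varphi\le1/(g+1)+1/(2\sqrt g)$. The last
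claim follows from Lemma~\ref{lem:many} with $d=\gamma+K-1$, together with
Theorem~\ref{thm:upper-formal}(ii).
\end{proof}

\end{document}
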